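# A Continuum Limit and a Sharp Error Law for the Simulated Annealing Oracle of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs-OT estimates a Wasserstein loss and its gradient from a random feasible point of the dual transport problem. The standard annealing error at temperature $T$ is $T$ times the number of support points, which seems to confine the method to small supports. In this paper, we ask what happens when the supports are refined while $T$ is held fixed. We show that the equilibrium output converges to a system of two mutually excluding Poisson processes, and that its bias, variance and gradient error are bounded independently of the support sizes. For the quadratic cost and arbitrary compactly supported measures on $\mathbb R^d$, we determine the error to leading order. It equals $T^{2/(d+2)}$ times a weighted affine surface area of the Brenier potential, times a universal constant. The constant is given by the free energy of a hard-core gas and is asymptotic to $d/(4\pi e)$.

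## 1. Introduction

An inexact oracle returns an approximate value and gradient of a loss, with an accuracy set by a tuning parameter. For the optimal transport (OT) loss, Ye, Wang and Li (2017) proposed the oracle *Gibbs-OT*, whose parameter is a temperature $T$. It samples dual potentials $(g,h)$ from a Boltzmann distribution by alternating $c$-transforms with exponential noise. It then reports the $c$-transforms of the sample, which those authors observed to fluctuate much less than the sample itself.

The method was designed for supports of dozens or hundreds of points, and there is an apparent reason to stop there. The noise at an atom of mass $p_i$ has mean $T/p_i$, which diverges as the measure is refined. With $m_1$ and $m_2$ atoms, the general theory of annealing guarantees only an error of $(m_1+m_2-1)T$.

We are thus led to ask: *at a fixed temperature, what does Gibbs-OT compute when the number of atoms tends to infinity?* Our answer has three parts.

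1. The dual value of the sample diverges, but the reported output converges to an explicit limit (Proposition 4.1).
2. The error of the output obeys bounds in which the support sizes do not appear (Theorem 5.1).
3. For the cost $|x-y|^2/2$, the reported value $\widehat W$ and the true loss $W$ satisfy

$$\frac{\widehat W-W}{T^{2/(d+2)}}\;\longrightarrow\;\frac{d}{d+2}\,K_d\int\rho^{\frac d{d+2}}\,(\det\nabla^2\phi)^{\frac1{d+2}}\,dx$$

in mean square as $T\to0$ (Theorem 5.2). Here $\rho$ is the source density, $\phi$ is the Brenier potential, and $K_d\sim d/(4\pi e)$ (Theorem 5.3). No regularity of the measures or of the transport map is assumed.

The third part is the main result. Its difficulty is that the random potentials are not pinned anywhere, so distant regions interact. We remove this interaction by a symmetrization. In suitable coordinates, exchanging $g$ and $h$ only transposes the cost. Log-concavity then lets us replace an unknown pair of upper bounds on $g$ and $h$ by their average, which is at most a small constant. Under a constant ceiling, the model is local.

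## 2. Related Work

For a linear objective on an $n$-dimensional convex set, Kalai and Vempala (2006) bound the equilibrium error of annealing by $nT$. Abernethy and Hazan (2016) identify the mean of the Boltzmann distribution with the central path of the entropic barrier. These results concern the sample itself. To our knowledge, the infinite-support limit of the transformed output of Gibbs-OT has not been studied.

The closest asymptotic results concern quadratically regularized OT. Eckstein and Nutz (2022) found the exponent $2/(d+2)$ there. Garriz-Molina, González-Sanz and Mordant (2024) found the exact limit under smoothness assumptions, and it involves the integral (7) below. Cardoso-Perelló, González-Sanz and Nutz (2026) treat $L^p$ penalties and much more general marginals. Those problems have an explicit penalty and an explicit local optimizer. Our local problem is an interacting particle system, so it needs a different argument. We borrow the use of Minty coordinates from Eckstein and Nutz and from Carlier, Pegon and Tamanini (2023).

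Several other ingredients have precedents. Affine surface area governs random polytopes in arbitrary convex bodies (Schütt, 1994), and our count of active atoms adapts an identity of Efron (1965). Covering numbers of $c$-transforms are standard in statistical OT (Hundrieser, Staudt and Munk, 2022). Two Poisson species with mutual exclusion go back to Widom and Rowlinson (1970). Our upper bound on $K_d$ follows the use of Finner's inequality for counting homomorphisms (Lubetzky and Zhao, 2015).

## 3. Preliminaries of Optimal Transport

Let $X,Y$ be compact metric spaces with probability measures $\mu,\nu$, and let $c$ be a continuous cost. Write
$$W=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,\qquad V(g,h)=\int g\,d\mu+\int h\,d\nu,$$
where $\Pi(\mu,\nu)$ is the set of couplings.

**Definition 3.1 (Dual Formulation).** A problem is *finite* if $\mu=\sum_{i=1}^{m_1}p_i\delta_{x_i}$ and $\nu=\sum_{j=1}^{m_2}q_j\delta_{y_j}$, with positive weights. Put $M_{ij}=c(x_i,y_j)$ and
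$$\Omega(M)=\{(g,h):g_i+h_j\le M_{ij}\ \text{ for all }i,j\}.$$
Then $W=\max_{\Omega(M)}V$. The $c$-transforms are $g^c_j=\min_i(M_{ij}-g_i)$ and $h^c_i=\min_j(M_{ij}-h_j)$.

Both $\Omega(M)$ and $V$ are invariant under the shifts $(g+t,h-t)$. We define a measure $\lambda$ on shift classes by $dg\,dh=d\lambda\,dt$.

**Definition 3.2 (Equilibrium Output of Gibbs-OT).** The Boltzmann distribution is the probability measure proportional to $e^{V/T}d\lambda$ on $\Omega(M)/\mathbb R$. For a sample $(g,h)$, the output is
$$u=h^c,\qquad v=g^c,\qquad \widehat W=V(u,v).$$

Given the class of $g$, the slacks $v_j-h_j$ are independent exponentials with means $T/q_j$. Given the class of $h$, the slacks $u_i-g_i$ are independent exponentials with means $T/p_i$. Gibbs-OT resamples these two families in turn.

*Remark 1.* In the notation of Ye et al., our $(g,h,u,v)$ is $(\mathbf g,-\mathbf h,\mathbf U,-\mathbf L)$, and $\widehat W$ is $V(\mathbf z)$. As in their Algorithm 1, the auxiliary cutoff $C_M$ is infinite.

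## 4. The Continuum Limit via Poisson Processes

The minimum of independent exponentials is exponential, and the rates add. Splitting an atom therefore does not change the law of the output. This suggests a description that does not refer to atoms.

**Definition 4.1 (Poisson Form).** For arbitrary $\mu,\nu$, take i.i.d. points $X_k\sim\mu$ and $Y_l\sim\nu$, and the arrival times $\Gamma_k,\Gamma'_l$ of two unit-rate Poisson processes. All four sequences are independent, with joint law $\mathbb P_0$. Set
$$v(y)=\min_{k\ge1}\,[c(X_k,y)+T(\Gamma_k-\Gamma_1)],\qquad u(x)=\min_{l\ge1}\,[c(x,Y_l)-v(Y_l)+T\Gamma'_l],$$
$$Z_T=\mathbb E_0\,e^{\int v\,d\nu/T},\qquad d\mathbb P=Z_T^{-1}e^{\int v\,d\nu/T}\,d\mathbb P_0,\qquad\widehat W=V(u,v).\tag{1}$$

**Proposition 4.1.**

*(i) For a finite problem, $(u,v)$ under $\mathbb P$ is the output of Definition 3.2, normalized by $\max g=0$. Moreover,*
$$Z_T=T\prod_i\frac{p_i}T\prod_j\frac{q_j}T\int_{\Omega(M)/\mathbb R}e^{V/T}\,d\lambda.\tag{2}$$

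*(ii) At fixed $T$, the number $Z_T$, the law of $(u,v)$ in $C(X)\times C(Y)$, and the moments of $\widehat W$ are continuous under weak convergence of $(\mu,\nu)$.*

*(iii) The function $\Lambda(\beta)=\log Z_{1/\beta}$ is concave, with $\Lambda(0+)=0$ and $\Lambda(\beta)\ge\beta W$. The number $\mathbb E\widehat W-T$ is a supergradient of $\Lambda$ at $\beta=1/T$.*

*(iv) Adding a continuous function $\varphi(x)+\psi(y)$ to $c$ adds $V(\varphi,\psi)$ to $T\log Z_T$.*

Thus every sequence of discretizations of $(\mu,\nu)$ leads to the same limiting oracle. All proofs are in Appendix B.

## 5. Gibbs-OT: An Oracle for Arbitrary Supports

**Definition 5.1 (Complexity of the Cost).** Consider all functions on $Y$ of the form $v=\min_{i\le m}(c(x_i,\cdot)-g_i)$, with $m$, $x_i\in X$ and $g_i$ arbitrary. Let $\mathcal N(\varepsilon)$ be the least size of a family of continuous functions such that each $v$ satisfies $b-\varepsilon\le v-t\le b$ for some member $b$ and some constant $t$. It is finite by the Arzelà–Ascoli theorem. Put
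$$\mathcal E(T)=T+\inf_{\varepsilon>0}\{\varepsilon+T\log\mathcal N(\varepsilon)\}.$$

For a finite problem, let $\delta=W-V(v^c,v)\ge0$. By weak duality, $W(p,q')\ge W(p,q)+\langle v,q'-q\rangle-\delta$ for every probability vector $q'$. So $v$ is a $\delta$-subgradient of the loss. Let $N$ be the number of *active* atoms $i$, those that attain $v_j=M_{ij}-g_i$ for some $j$.

**Theorem 5.1 (Support-Free Bounds).** *For all $\mu,\nu$ and $T>0$,*
$$T\le\mathbb E\widehat W-W\le2\mathcal E(T),\qquad\operatorname{Var}\widehat W\le8T\mathcal E(T).\tag{3}$$
*For every finite problem, $\mathbb E\delta\le2\mathcal E(T)$ and $\mathbb EN\le4\mathcal E(T)/T$.*

*Remark 2.* The raw value $V(g,h)$ has mean $\mathbb E\widehat W-(m_1+m_2)T$ and variance at least $\max(m_1,m_2)T^2$. Both diverge under refinement. The decision of Ye et al. to report $(u,v)$ is what makes a limit possible.

From now on, $c(x,y)=|x-y|^2/2$ on a ball in $\mathbb R^d$. Bronshtein (1976) proved that uniformly bounded, uniformly Lipschitz convex functions on a cube can be covered by $\exp(C\varepsilon^{-d/2})$ sup-norm balls of radius $\varepsilon$. Applying this to $|y|^2/2-v(y)+v(0)$ gives
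$$\log\mathcal N(\varepsilon)\le C\varepsilon^{-d/2},\qquad\mathcal E(T)=O(T^{2/(d+2)})\quad\text{as }T\to0.\tag{4}$$
The constants depend only on $d$ and the radius of the ball.

**Definition 5.2 (The Constant $K_d$).** Take independent unit-intensity Poisson processes, red and blue, on $[0,L]^d\times(-\infty,a]$. Let $P_L(a)$ be the probability that $t+t'\le|x-x'|^2/2$ for every red point $(x,t)$ and every blue point $(x',t')$. Set
$$k(a)=2a+\lim_{L\to\infty}L^{-d}\log P_L(a),\qquad K_d=\sup_{a>0}k(a).$$
Lemma A.4 shows that the limit exists and that $K_d$ is finite.

For compactly supported $\mu,\nu$, there is a convex $\phi:\mathbb R^d\to\mathbb R$ whose subdifferential contains the support of an optimal plan (Villani, 2003). Let $\nabla^2\phi$ be its Alexandrov Hessian, and let $\rho$ be the density of the absolutely continuous part of $\mu$. Define
$$\mathcal A=\int\rho^{\frac d{d+2}}(\det\nabla^2\phi)^{\frac1{d+2}}\,dx.\tag{5}$$
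The measure $(\det\nabla^2\phi)^{1/(d+2)}dx$ is the affine surface area of the graph of $\phi$.

**Theorem 5.2 (Sharp Error Law).** *Let $\mu,\nu$ be any compactly supported probability measures on $\mathbb R^d$. Then $\mathcal A<\infty$ and, as $T\to0$,*
$$\frac{T\log Z_T-W}{T^{2/(d+2)}}\to K_d\,\mathcal A,\qquad\mathbb E\left(\frac{\widehat W-W}{T^{2/(d+2)}}-\frac d{d+2}K_d\,\mathcal A\right)^2\to0.\tag{6}$$
*The same holds if the oracle is applied to discretizations $\mu_T,\nu_T$ obtained by moving all mass by at most $o(T^{2/(d+2)})$.*

*Remark 3.* Suppose $\mu,\nu$ have densities $\rho,\rho'$. Then $\rho=\rho'(\nabla\phi)\det\nabla^2\phi$ holds $\mu$-almost everywhere (McCann, 1997), so
$$\mathcal A=\int\big[\rho(x)\,\rho'(\nabla\phi(x))\big]^{-\frac1{d+2}}\,d\mu(x)>0.\tag{7}$$
In particular, the exponent in (4) cannot be improved.

**Theorem 5.3 (Size of the Constant).** *With $\omega_d$ the volume of the unit ball,*
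$$\frac12\,\Gamma\!\left(1+\frac2{d+2}\right)\left(\frac{d+2}{\omega_d}\right)^{\frac2{d+2}}\le K_d\le\frac12\left(\frac d{\omega_d}\right)^{\frac2d}+5.$$
*Consequently $K_d\sim d/(4\pi e)$ as $d\to\infty$.*

## 6. Applications of the Error Law

### 6.1. Toy OT Examples

**Uniform Measures.** If $\mu,\nu$ are uniform on compact sets $C,C'$ of positive volume, then (7) gives $\mathcal A=(|C|\,|C'|)^{1/(d+2)}$. The leading error depends only on the two volumes, even when the transport map is discontinuous.

**Singular Measures.** If $\mu$ is singular, then $\mathcal A=0$ and the error is $o(T^{2/(d+2)})$. The same holds if $\nu$ is singular, because $Z_T$ is symmetric in the marginals by (2) and continuity.

### 6.2. Wasserstein Losses on Images

For images with the quadratic cost, $d=2$. By (3) and (4), a temperature of order $\varepsilon^2$ gives bias and expected subgradient error $O(\varepsilon)$ at every resolution. The standard deviation of the value is $O(\varepsilon^{3/2})$, and on average only $O(1/\varepsilon)$ pixels are active. The general annealing bound would require a temperature of order $\varepsilon/m$ for $m$ pixels.

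## 7. Discussions

The temperature of Gibbs-OT sets its own spatial resolution, $T^{1/(d+2)}$, however finely the measures are given. Its leading error depends on the marginals in the same way as that of quadratic regularization, although the algorithm contains no penalty term.

Our statements concern the equilibrium distribution, and they do not bound the number of sweeps needed to reach it. We also have no closed form for $K_d$ in any fixed dimension.

## A. Theoretical Properties of the Partition Function

**Preliminaries.** We use Prékopa's theorem (1973): integrating a log-concave function over some of its variables leaves a log-concave function of the others. For positive weights $s_i,s'_j$, define
$$\mathcal Z(M;\alpha,b)=\int_{\Omega(M)\cap\{g\le\alpha,\ h\le b\}}\prod_is_ie^{s_ig_i}\prod_js'_je^{s'_jh_j}\,dg\,dh\ \le\ e^{\langle s,\alpha\rangle+\langle s',b\rangle}.$$
For a finite problem we take $s=p/T$ and $s'=q/T$. Then (2) and Fubini's theorem give
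$$\mathcal Z(M;\alpha,b)=\frac{Z_T}T\;\mathbb E\,\big|\{t\in\mathbb R:g+t\le\alpha,\ h-t\le b\}\big|.\tag{8}$$

**The Model under a Ceiling.** Let $\sigma$ be a finite measure on a compact metric space $S$. Let $D\ge0$ be continuous on $S\times S$, and let $a\ge0$ be bounded and measurable on $S$. Take independent red and blue Poisson processes of intensity $\sigma(dz)\,dt$ on $\{t\le a(z)\}$. Call them *compatible* if $t+t'\le D(z,z')$ for every red $(z,t)$ and blue $(z',t')$. Define
$$\Psi(\sigma,D,a)=2\int a\,d\sigma+\log\Pr(\text{compatible}).$$
If $\sigma=\sum s_i\delta_{z_i}$, only the highest particle of each color at each site matters. Its height has density $s_ie^{s_i(t-a(z_i))}$ on $t\le a(z_i)$. Hence $e^\Psi=\mathcal Z(D;a,a)$, with $s'=s$.

**Lemma A.1.**

*(a) $\Psi$ is nondecreasing in $D$ and vanishes at $a=0$. If $a\le a'$, then*
$$0\le\Psi(\sigma,D,a')-\Psi(\sigma,D,a)\le2\int(a'-a)\,d\sigma.$$

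*(b) $\Psi$ is subadditive in $\sigma$, and $\Psi(\kappa\sigma,D,a)=\Psi(\sigma,\kappa D,\kappa a)$ for $\kappa>0$.*

*(c) For constant $a$, $\Psi$ is jointly continuous under weak convergence of $\sigma$ and uniform convergence of $D$.*

*(d) Let $a$ be constant, and partition $S$ into finitely many Borel sets $Q$. Let the core $Q^\circ$ consist of those $z\in Q$ with $D(z,z'),D(z',z)\ge2a$ for all $z'\notin Q$. Then*
$$\Psi(\sigma,D,a)\ge\sum_Q\big[\Psi(\sigma|_Q,D,a)-2a\,\sigma(Q\setminus Q^\circ)\big]_+.$$

**Symmetrization.** Write $\bar D(z,z')=\frac12[D(z,z')+D(z',z)]$. In the remaining statements, $a$ is constant.

**Lemma A.2.** *If $\sigma=\sum s_i\delta_{z_i}$, $s'=s$ and $\alpha_i+b_i\le2a$ for all $i$, then $\mathcal Z(D;\alpha,b)\le e^{\Psi(\sigma,\bar D,a)}$.*

**Lemma A.3.** *Let $\gamma$ be a probability measure on $S$, and suppose $D(z,z)=0$ for all $z$. Let $Z_T$ and $\mathcal N$ refer to the problem with marginals $\gamma,\gamma$ and cost $D$. For every $a\ge T$,*
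$$\Psi(\gamma/T,D,a)-\log(1+2a/T)\ \le\ \log Z_T\ \le\ \Psi(\gamma/T,\bar D,a)+\log\mathcal N(a).$$

**The Flat Model.** For $r\ge0$ and a symmetric matrix $B\succeq0$, put
$$D_B(\zeta,\zeta')=\tfrac12\langle B(\zeta-\zeta'),\zeta-\zeta'\rangle,\qquad k_L(r,B,a)=L^{-d}\,\Psi(r\,\mathrm{Leb}|_{[0,L]^d},D_B,a).$$

**Lemma A.4.** *The limit $k(r,B,a)=\lim_{L\to\infty}k_L(r,B,a)$ exists. For $k(a)=k(1,I,a)$ and all integers $j\ge0$,*
$$K_d\le k(d4^j/2)+4\cdot2^{-jd}<\infty.\tag{9}$$
*As $a\to\infty$, $k(r,B,a)$ increases to $K_d\,r^{d/(d+2)}(\det B)^{1/(d+2)}$.*

**Minty Coordinates.** In the setting of Theorem 5.2, each $w\in\mathbb R^d$ can be written uniquely as $w=x+y$ with $y\in\partial\phi(x)$. The maps $x(w)$ and $y(w)$ are 1-Lipschitz gradients of convex functions. Specifically, $y=\nabla\tilde\phi$, where $\tilde\phi(w)=\phi(x)+|y|^2/2$ (Moreau, 1965). We abbreviate $x'=x(w')$, $y'=y(w')$, and so on.

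Let $\gamma$ be the image of the optimal plan under $(x,y)\mapsto x+y$, and let $r$ be the density of its absolutely continuous part. Let $S$ be a closed ball containing $\operatorname{supp}\gamma$ in its interior. Put
$$D(w,w')=\phi(x)-\phi(x')-\langle y',x-x'\rangle\ge0.\tag{10}$$
Then $D(w,w)=0$ and $\bar D(w,w')=\frac12\langle x-x',y-y'\rangle\le|w-w'|^2$. At almost every point, $P=\nabla x$ exists, is symmetric, and satisfies $0\preceq P\preceq I$. Set $B=P(I-P)$.

**Lemma A.5.** *Let $x(\cdot)$ be differentiable at $w_0$, and let $\ell\to0$.*

*(a) $\ell^{-2}D(w_0+\ell\zeta,w_0+\ell\zeta')\to D_{B(w_0)}(\zeta,\zeta')$ locally uniformly.*

*(b) Suppose $\det B(w_0)>0$. If $w'=w_0+O(\ell)$, $w\in S$ and $|w-w_0|/\ell\to\infty$, then $\ell^{-2}D(w,w')$ and $\ell^{-2}D(w',w)$ tend to infinity.*

*(c) Moreover, $\int r^{d/(d+2)}(\det B)^{1/(d+2)}\,dw=\mathcal A<\infty$.*

## B. Proof of Lemmas and Theorems

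### Proof of Proposition 4.1

(i) The variables $G_i=-T\min\{\Gamma_k:X_k=x_i\}$ are independent, with densities $(p_i/T)e^{p_ig_i/T}$ on $g_i\le0$. Put $\bar G=G-\max G$, so that $v=\bar G^c$.

Integrating out $\max G$ gives a factor $\int_{-\infty}^0e^{t/T}dt=T$. Hence $\bar G$ has density $T\prod_i(p_i/T)\,e^{\langle p,\bar g\rangle/T}$ on shift classes. Also,
$$e^{\langle q,v\rangle/T}=\int_{h\le v}\prod_j\frac{q_j}Te^{q_jh_j/T}\,dh.$$
Multiplying these proves (2) and identifies the law of $\bar G$ under $\mathbb P$ as the Boltzmann marginal. Finally, $h_j=v_j-T\min\{\Gamma'_l:Y_l=y_j\}$ has the required conditional law, and $u=h^c$.

(ii) Along a weakly convergent sequence of marginals, couple the samples so that each $X_k$ and $Y_l$ converges almost surely. Keep the arrival times fixed. We have $|v|\le\|c\|_\infty$ and $|u|\le2\|c\|_\infty+T\Gamma'_1$. Only the finitely many arrivals within $4\|c\|_\infty/T$ of the first can attain either minimum. Thus $u$ and $v$ converge uniformly, and dominated convergence applies to (1).

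(iii) By (ii) and the weak continuity of $W$, it suffices to treat finite problems. Rescaling $(g,h)$ in (2) gives
$$Z_{1/\beta}=\prod_ip_i\prod_jq_j\int_{\Omega(\beta M)/\mathbb R}e^V\,d\lambda,$$
which is log-concave in $\beta$ by Prékopa's theorem. By (1), $|\Lambda(\beta)|\le\beta\|c\|_\infty$, so $\Lambda(0+)=0$. Therefore $\Lambda(\beta)/\beta$ is nonincreasing. Its limit at infinity is $W$, by Laplace's principle applied to (2). Differentiating (2) gives
$$\Lambda'=\mathbb EV(g,h)+(m_1+m_2-1)T,\qquad\Lambda''=\operatorname{Var}V(g,h)-(m_1+m_2-1)T^2.\tag{11}$$
Each weighted slack $p_i(u_i-g_i)$ or $q_j(v_j-h_j)$ has mean $T$. Hence $\Lambda'=\mathbb E\widehat W-T$.

(iv) Translate $(g,h)$ by $(\varphi,\psi)$ in (2), and use (ii). ∎

### Proof of Theorem 5.1

By Proposition 4.1(ii), we may assume that the problem is finite.

**Bias.** Fix $\varepsilon$ and a minimal family as in Definition 5.1. Let $E_b$ be the event that some shift of the sample satisfies $b-\varepsilon\le v\le b$ on the support of $\nu$. These events cover the sample space. For that shift,
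$$h\le b,\qquad g\le v^c\le b^c+\varepsilon,\qquad V(v^c,v)\ge V(b^c,b)-\varepsilon.$$
On $E_b$, an interval of shifts of length $T$ therefore lies under the ceilings $(b^c+\varepsilon+T,\,b)$. By (8),
$$Z_T\,\mathbb P(E_b)\le\mathcal Z(M;b^c+\varepsilon+T,b)\le e^{(V(b^c,b)+\varepsilon+T)/T}.\tag{12}$$
Since $V(b^c,b)\le W$, summing over $b$ and optimizing in $\varepsilon$ gives $T\log Z_T\le W+\mathcal E(T)$. Proposition 4.1(iii) gives $W\le\mathbb E\widehat W-T\le T\log Z_T$. This proves the first part of (3).

**Gradient.** If $E_b$ meets $\{\delta>s\}$, then $V(b^c,b)<W-s+\varepsilon$. Using (12) and $Z_T\ge e^{W/T}$, we get
$$\mathbb P(\delta>s)\le\mathcal N(\varepsilon)\,e^{(2\varepsilon+T-s)/T}.$$
Integrating the minimum of this bound and 1 gives $\mathbb E\delta\le2\varepsilon+2T+T\log\mathcal N(\varepsilon)$. Hence $\mathbb E\delta\le2\mathcal E(T)$.

**Active Atoms.** Let $\xi_i=u_i-g_i$. Condition on $h$ and on all $g_k$ with $k\ne i$, and set
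$$\tau_i=\min_j\Big[M_{ij}-\min_{k\ne i}(M_{kj}-g_k)\Big]\le u_i,$$
with $\tau_i=-\infty$ if $m_1=1$. Then $v^c_i=\max(g_i,\tau_i)$. Almost surely, $i$ is active exactly when $g_i>\tau_i$. Since $\xi_i$ is exponential with mean $T/p_i$,
$$p_i\,\mathbb E(u_i-v^c_i)=p_i\,\mathbb E\min(\xi_i,u_i-\tau_i)=T\,\mathbb P(i\text{ is active}).$$
Summing over $i$ yields $T\,\mathbb EN=\mathbb E\widehat W-W+\mathbb E\delta\le4\mathcal E(T)$.

**Variance.** Put $A=\langle p,u-g\rangle$ and $A'=\langle q,v-h\rangle$, so that $\widehat W=V(g,h)+A+A'$. The variable $A$ has variance $m_1T^2$ and is independent of $V(u,h)=V(g,h)+A$. Thus $\operatorname{Cov}(V(g,h),A)=-m_1T^2$, and similarly for $A'$. By (11),
$$\operatorname{Var}\widehat W=\Lambda''-T^2+2\operatorname{Cov}(A,A')\le2\operatorname{Cov}(A,A').$$

Let $C_i=\{j:v_j=M_{ij}-g_i\}$ and $\pi_i=\sum_{j\in C_i}q_j$. Given $h$, the variable $A'$ is a Lipschitz function of $\xi$, with $\partial A'/\partial\xi_i=\pi_i$ almost everywhere. Integration by parts against the exponential density gives $\mathbb E[(p_i\xi_i-T)A']=T\,\mathbb E[\xi_i\pi_i]$.

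For $j\in C_i$ we have $\xi_i\le M_{ij}-h_j-g_i=v_j-h_j$. Given $g$, and for active $i$, the minimum of these slacks is exponential with mean $T/\pi_i$. So $\mathbb E[\xi_i\pi_i]\le T\,\mathbb P(i\text{ is active})$. Therefore $\operatorname{Cov}(A,A')\le T^2\,\mathbb EN\le4T\mathcal E(T)$. ∎

### Proof of Lemma A.1

(a) The first two claims are immediate. Raising the ceiling adds particles, so it cannot increase the probability of compatibility. With probability $e^{-2\int(a'-a)d\sigma}$, independently of the old particles, it adds none. These facts give the two inequalities.

(b) If a superposition of independent systems is compatible, then each system is compatible. The scaling identity follows by multiplying all heights by $\kappa$.

(c) Particles below height $-a$ never cause a conflict. The others are Poisson in number, with i.i.d. locations and uniform heights. Couple them so that the numbers eventually agree, the heights agree, and the locations converge. Ties $t+t'=D(z,z')$ have probability zero, so the probability of compatibility converges. Its limit is positive by (a).

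(d) Lower the ceiling to zero outside the cores. Particles in different sets $Q$ are then always compatible, so $\Psi$ splits into a sum over $Q$. Apply (a) to the whole system and to each term. ∎

### Proof of Lemma A.2

By Prékopa's theorem, $\mathcal Z$ is jointly log-concave in $(D,\alpha,b)$. Exchanging $g$ and $h$ gives $\mathcal Z(D;\alpha,b)=\mathcal Z(D^\top;b,\alpha)$. Taking the midpoint of these two arguments,
$$\mathcal Z(D;\alpha,b)\le\mathcal Z\Big(\bar D;\frac{\alpha+b}2,\frac{\alpha+b}2\Big)\le\mathcal Z(\bar D;a,a).\qquad∎$$

### Proof of Lemma A.3

By Proposition 4.1(ii) and Lemma A.1(c), we may assume that $\gamma$ has finite support.

Since $D$ vanishes on the diagonal, $b^c+b\le0$. With $\varepsilon=a$, the two ceilings in (12) thus sum to at most $a+T\le2a$. Apply Lemma A.2 and sum over $b$ to get the upper bound.

For the lower bound, normalize $\max g=0$. Then $v\ge0$, so $-\max h\le\min_j(v_j-h_j)$. The right side is exponential with mean $T$. By (8),
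$$\mathcal Z(D;a,a)=\frac{Z_T}T\,\mathbb E(2a-\max h)_+\le(1+2a/T)\,Z_T.\qquad∎$$

### Proof of Lemma A.4

**Existence.** Tile $[0,L']^d$ by cubes of side $L$, up to a remainder of vanishing relative volume. Lemma A.1(a,b) gives $\limsup_{L'\to\infty}k_{L'}\le k_L$ for every $L$. Hence the limit exists.

**Finiteness.** Let $a=d4^j/2$, and let $L$ be a multiple of $2^j$. Divide $[0,L]^d$ into $n=(L/2^j)^d$ cubes of side $2^j$. Within each cube, $D_I\le a$.

Take $\sigma$ finitely supported and $(g,h)\in\Omega(D_I)$ with $g,h\le4a$. On each cube, let $\theta$ be the least integer in $\{-2,\dots,4\}$ such that $g\le\theta a$ there. We claim that $h\le(2-\theta)a$ on that cube. This is clear if $\theta=-2$. Otherwise some $g_i$ in the cube exceeds $(\theta-1)a$, and $h_j\le a-g_i$.

There are at most $7^n$ labelings $\theta$, so Lemma A.2 gives
$$\Psi(\sigma,D_I,4a)\le\Psi(\sigma,D_I,a)+n\log7.$$
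By Lemma A.1(c), this extends to Lebesgue measure. Hence $k(4a)\le k(a)+2^{-jd}\log7$. Since $k$ is nondecreasing and $2\log7<4$, summing over the scales proves (9).

**Scaling.** First let $r=1$ and $B=I$. The limit $k(a)$ is unchanged if large cubes are replaced by dilates of a fixed parallelepiped. To see this, tile the dilates by cubes of side $L$. Lemma A.1(b) bounds the upper limit per unit volume by $k_L$. Each core contains all points at distance more than $2\sqrt a$ from the boundary of its cube, so Lemma A.1(d) bounds the lower limit by $k_L-O(1/L)$. Then let $L\to\infty$.

Now let $r>0$ and $B\succ0$, and define $\kappa$ by $\kappa^{1+d/2}=r(\det B)^{-1/2}$. The map $\zeta\mapsto(\kappa B)^{1/2}\zeta$ multiplies volumes by $r/\kappa$. It turns $r\,\mathrm{Leb}$ into $\kappa\,\mathrm{Leb}$ and $D_B$ into $D_I/\kappa$. By Lemma A.1(b),
$$k(r,B,a)=\frac r\kappa\,k(\kappa a)=r^{\frac d{d+2}}(\det B)^{\frac1{d+2}}\,k(\kappa a).$$
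If $B$ is singular, comparison with $B+\eta I$ as $\eta\to0$ gives $k(r,B,a)=0$. The case $r=0$ is trivial. ∎

### Proof of Lemma A.5

(a) Substituting the definition of $\tilde\phi$ into (10) gives
$$D(w,w')=\tilde\phi(w)-\tilde\phi(w')-\langle y',w-w'\rangle-\tfrac12|y-y'|^2.$$
At $w_0$, the map $y=\nabla\tilde\phi$ has derivative $I-P$. The rescaled cost therefore converges locally uniformly to $D_B$, because $(I-P)-(I-P)^2=B$.

(b) Both $P$ and $I-P$ are invertible at $w_0$. The fibers of $x(\cdot)$ and $y(\cdot)$ are convex, as these maps are gradients of convex functions. Invertibility of the derivative thus forces each fiber through $w_0$ to be $\{w_0\}$. Differentiability at $w_0$ and compactness of $S$ now give $|x-x_0|/\ell\to\infty$ and $|y-y_0|/\ell\to\infty$.

For every $w''$,
$$D(w,w')=D(w,w'')+D(w'',w')+\langle x-x'',y''-y'\rangle\ge\langle x-x'',y''-y'\rangle.$$
Choose $w''=w'+\ell(I-P)^{-1}n$, where $n=(x-x_0)/|x-x_0|$. Then $y''-y'=\ell n+o(\ell)$ and $x-x''=|x-x_0|\,n+O(\ell)$. Hence $D(w,w')\ge(1-o(1))\,\ell\,|x-x_0|$, which proves the first claim.

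Similarly, $D(w',w)\ge\langle x''-x',y-y''\rangle$. Choosing $w''=w'+\ell P^{-1}(y-y_0)/|y-y_0|$ proves the second.

(c) Let $G$ be the set where $P$ exists and is invertible. The integrand vanishes almost everywhere off $G$. The map $x(\cdot)$ is onto because $\phi$ is finite, and its fibers through points of $G$ are singletons.

By the area formula, $x(\mathbb R^d\setminus G)$ is null, and the bijection $G\to x(G)$ preserves null sets in both directions. This bijection sends $\gamma|_G$ to $\mu|_{x(G)}$. Hence $r=\rho(x)\det P$ almost everywhere on $G$.

By Alexandrov's theorem, $\partial\phi$ is differentiable at $x(w)$ for almost every $w\in G$. The chain rule gives $I-P=\nabla^2\phi(x)\,P$, so $\det B=(\det P)^2\det\nabla^2\phi(x)$. Therefore
$$r^{\frac d{d+2}}(\det B)^{\frac1{d+2}}=\rho(x)^{\frac d{d+2}}\,(\det\nabla^2\phi(x))^{\frac1{d+2}}\,\det P.$$
Changing variables gives (5). The integral is finite because $\det B\le1$ and $r$ is integrable with bounded support. ∎

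### Proof of Theorem 5.2

**Reduction.** Put $\varphi(w)=|x|^2/2-\phi(x)$ and $\psi(w)=|y|^2/2+\phi(x)-\langle x,y\rangle$. Then
$$c(x,y')=D(w,w')+\varphi(w)+\psi(w'),\qquad\int(\varphi+\psi)\,d\gamma=W.$$
The maps $x(\cdot)$ and $y(\cdot)$ send $\gamma$ to $\mu$ and $\nu$. By (1) and Proposition 4.1(iv), $\log Z_T-W/T$ is the log-partition function of the problem $(\gamma,\gamma,D)$. Its transforms have the form $v(y(w'))-\psi(w')$, where $v$ is a $c$-transform with sites in a fixed ball. So (4) also holds for $D$.

Set $\ell=T^{1/(d+2)}$ and fix $a>0$. For small $T$, Lemma A.3 with ceiling $a\ell^2$ gives
$$\ell^d\Psi(\gamma/T,D,a\ell^2)-o(1)\ \le\ \frac{T\log Z_T-W}{\ell^2}\ \le\ \ell^d\Psi(\gamma/T,\bar D,a\ell^2)+Ca^{-d/2}.\tag{13}$$

**Local Limit.** Fix $L$, and partition space into a grid of cubes of side $L\ell$. Let $Q(w)$ be the cube containing $w$. Write $\gamma=\gamma_{ac}+\gamma_s$ for the Lebesgue decomposition.

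For almost every $w$, Lebesgue differentiation shows that $\ell^{-d}\gamma(w+\ell\,\cdot)\to r(w)\,\mathrm{Leb}$ in total variation on bounded sets. By Lemma A.5(a) and Lemma A.1(b,c),
$$L^{-d}\,\Psi(\gamma|_{Q(w)}/T,D,a\ell^2)\to k_L(r(w),B(w),a).\tag{14}$$
The same holds with $\gamma_{ac}$ and $\bar D$ in place of $\gamma$ and $D$. The integral over $w$ of the left side of (14) is $\ell^d\sum_Q\Psi(\gamma|_Q/T,D,a\ell^2)$.

**Lower Bound.** Suppose $B(w)\succ0$, and choose $s=s(w)$ with $\lambda_{\min}(B(w))\,s^2/2=3a$. We claim that, for small $\ell$, the core of $Q(w)$ contains all its points at distance at least $s\ell$ from its complement.

Otherwise, along a sequence $\ell\to0$, there are pairs in $S$ at distance at least $s\ell$, with one point in $Q(w)$, whose cost in one of the two orders is below $2a\ell^2$. If the second point stays within $O(\ell)$ of $w$ along a subsequence, this contradicts Lemma A.5(a). If not, it contradicts Lemma A.5(b).

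It follows that $\limsup\ell^{-d}\gamma(Q(w)\setminus Q(w)^\circ)\le2dsL^{d-1}r(w)$. Lemma A.1(d), (14) and Fatou's lemma give
$$\liminf_{T\to0}\ell^d\Psi(\gamma/T,D,a\ell^2)\ge\int_{\{\det B>0\}}\Big[k_L(r,B,a)-\frac{4ad\,s\,r}L\Big]_+dw.$$
Let $L\to\infty$ using Fatou's lemma, and then $a\to\infty$ using monotone convergence. By Lemmas A.4 and A.5(c), the middle term of (13) has lower limit at least $K_d\mathcal A$.

**Upper Bound.** By subadditivity, we may treat $\gamma_{ac}$ and $\gamma_s$ separately.

For $\gamma_{ac}$, the left side of (14) is at most $2a\,\gamma_{ac}(Q(w))/|Q(w)|$. These bounds converge to $2ar$ in $L^1$, so (14) may be integrated. Subadditivity over the cubes gives
$$\limsup_{T\to0}\ell^d\Psi(\gamma_{ac}/T,\bar D,a\ell^2)\le\int k_L(r,B,a)\,dw.$$
Since $k_L\le2ar$, the right side tends to $\int k(r,B,a)\,dw\le K_d\mathcal A$ as $L\to\infty$.

For $\gamma_s$, we use the following estimate for a measure $\sigma$ of mass $m$, a constant cost $\kappa$, and a constant ceiling $a'$:
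$$\Psi(\sigma,\kappa,a')\le\kappa m+\log(1+2a'm).\tag{15}$$
If $\kappa\ge2a'$, this follows from Lemma A.1(a). Otherwise, the depths of the highest red and blue particles are independent exponentials of rate $m$. The probability of compatibility is then $e^{-m(2a'-\kappa)}(1+m(2a'-\kappa))$, which gives (15).

Given $\eta>0$, choose a nonempty compact null set $F$ with $\gamma_s(F^c)\le\eta$. The number $n$ of grid cubes of side $\eta\ell$ that meet $F$ is $o(\ell^{-d})$. On each of them, $\bar D\le d\eta^2\ell^2$. Subadditivity, (15) and Jensen's inequality give
$$\ell^d\Psi(\gamma_s/T,\bar D,a\ell^2)\le2a\eta+d\eta^2+n\ell^d\log\Big(1+\frac{2a}{n\ell^d}\Big).$$
The last term tends to zero and $\eta$ is arbitrary, so $\gamma_s$ contributes nothing. Letting $a\to\infty$ in (13) proves the first limit in (6).

**The Reported Value.** The concave functions
$$f_T(\kappa)=T^{d/(d+2)}\big[\Lambda(\kappa/T)-\kappa W/T\big],\qquad\kappa>0,$$
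converge pointwise to $K_d\mathcal A\,\kappa^{d/(d+2)}$. Their supergradients at $\kappa=1$ therefore converge to the derivative of this limit. By Proposition 4.1(iii),
$$T^{-2/(d+2)}\,(\mathbb E\widehat W-T-W)\to\frac d{d+2}K_d\,\mathcal A.$$
We have $T=o(T^{2/(d+2)})$. By (3) and (4), $\operatorname{Var}\widehat W=O(T^{1+2/(d+2)})=o(T^{4/(d+2)})$. This proves the second limit.

Finally, couple $\mu_T,\nu_T$ to $\mu,\nu$ by the given displacements. Since $c$ is Lipschitz on bounded sets, (1) shows that $T'\log Z_{T'}$ changes by $o(T^{2/(d+2)})$, uniformly in $T'$. The same is true of $W$. The functions $f_T$ thus have the same limit, and (3) holds for all marginals. ∎

### Proof of Theorem 5.3

**Lower Bound.** Let $\mu=\nu$ be uniform on $[0,1]^d$, so that $\mathcal A=1$. By Jensen's inequality, $T\log Z_T\ge\mathbb E_0\int v\,d\nu$. For each $y$ and $s>0$, the Poisson void probability gives
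$$\mathbb P_0\big(v(y)+T\Gamma_1>s\big)\ge\exp\Big(-\frac1T\int_{\mathbb R^d}\big(s-\tfrac12|x|^2\big)_+dx\Big)=\exp\Big(-\frac{\omega_d(2s)^{1+d/2}}{(d+2)T}\Big).$$
Integrate over $s$, subtract $\mathbb E_0[T\Gamma_1]=T$, and apply Theorem 5.2.

**Upper Bound.** We use Finner's inequality (1992). Suppose the $\xi_i$ are independent, $F_j\ge0$ depends only on $(\xi_i)_{i\in I_j}$, and each $i$ lies in at most $n$ of the sets $I_j$. Then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^n)^{1/n}$.

Let $\sigma$ put mass $s=\eta^d$ on each point of $\eta\mathbb Z^d\cap[0,L]^d$, and take $D=D_I$. Integrating out $h$ in $\mathcal Z(D;a,a)$ gives
$$e^{\Psi(\sigma,D,a)}=\mathbb E\prod_j\exp\Big(s\min\big\{2a,\ \min_i(D_{ij}+\xi_i)\big\}\Big),$$
where the $\xi_i$ are independent exponentials of rate $s$.

Choose $R$ with $\omega_dR^d=d$. For a site $j$ at distance more than $R$ from the boundary, let $I_j$ be the set of sites within distance $R$ of it. These sets have a common size $n$, and $ns\to d$ as $\eta\to0$. The $j$-th factor is at most $e^{sR^2/2}F_j$, where
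$$F_j=\exp\Big(s\min\big\{2a,\ \min_{i\in I_j}\xi_i\big\}\Big).$$
The inner minimum is exponential of rate $ns$, so $\mathbb EF_j^n=1+2a\,ns$. Each of the remaining factors is at most $e^{2as}$, and together they contribute $e^{O(L^{d-1})}$.

Apply Finner's inequality, and let $\eta\to0$ and then $L\to\infty$. This gives
$$k(a)\le\frac{R^2}2+\frac{\log(1+2ad)}d.$$
Take $a=d/2$, use $\log(1+d^2)\le d$, and apply (9) with $j=0$ to obtain the upper bound.

By Stirling's formula, $\omega_d^{-2/d}\sim d/(2\pi e)$. Both bounds are therefore asymptotic to $d/(4\pi e)$. ∎
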